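\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cone}{A(\MM_+)}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\title[Complete singularity of optimisers]{Nonnegative inverse problems and emission tomography: complete singularity of optimisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pouchol and Verdier showed that the minimisers of a divergence $D(y,A\mu)$ over nonnegative measures have a singular part when $y$ lies outside the image cone, under one assumption on $A$ and one on $D$. We replace the first by a necessary and sufficient condition, and relax the second so as to include least squares. We prove that polygonal and polyhedral PET scanners satisfy the condition, and in doing so settle their conjecture on local linear independence. For PET with Poisson counts we then dispense with the assumption on $y$ and strengthen the conclusion. With $N$ detectors in dimension $p\in\{2,3\}$, at any dose up to $\exp(cN^{1/(p-1)})$, all optimisers are \emph{completely} singular except with exponentially small probability, as soon as a count is recorded. For a disc inside a regular polygon with $N$ odd, they are finite sums of Dirac masses. This holds for all $\beta$-divergences with $1<\beta\le2$, and for the Kullback--Leibler divergence with almost every choice of detector efficiencies.
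\end{abstract}

\maketitle

\section{Introduction}

In many imaging problems, the unknown is a nonnegative Radon measure $\mu\in\MM_+$ on a compact set $K\subset\R^p$. It is observed through finitely many numbers $(A\mu)_i=\int a_i\,\dd\mu$, with detector functions $a_i\ge0$. Given noisy data $y\in\R^m_+$ and a divergence $D(y,w)=\sum_i d(y_i,w_i)$, the image is estimated by solving
\begin{equation}\label{opt}
\min_{\mu\in\MM_+}\ D(y,A\mu).
\end{equation}
In Positron Emission Tomography (PET)~\cite{SV}, computed solutions tend to break up into bright spots. This is known as the night-sky effect.

As in~\cite{PV}, we call a measure \emph{singular} if its singular part with respect to Lebesgue measure is non-zero, and \emph{completely singular} if moreover its absolutely continuous part vanishes.

For pixel images, Byrne~\cite{Byrne} bounded the number of non-zero entries of a solution when the data are inconsistent. Mair, Rao and Anderson~\cite{MRA} posed the Poisson problem over measures. Pouchol and Verdier~\cite{PV20} showed that its solutions are completely singular when $y\notin\cone$ and the $a_i$ are analytic and linearly independent. PET functions are not analytic, since each vanishes outside a thin tube. This led the same authors~\cite{PV} to the following assumptions:
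\begin{itemize}
\item[(C)] the $a_i$ are piecewise analytic and locally linearly independent;
\item[(H)] for $u>0$, the function $d(u,\cdot)$ has no subgradient at $0$.
\end{itemize}
Their main theorem states that, under (C) and (H), all optimisers are singular whenever $y\notin\cone$.

That theorem leaves room for an absolutely continuous part, and it excludes least squares. Its application to PET is conditional: local linear independence is conjectured in~\cite[\S4.2]{PV} for the regular $N$-gon, and proved for $N=4$. Finally, the hypothesis $y\notin\cone$ is presented there as a high-noise condition. We address these four points.

The first step is to identify the exact assumption on the operator. With $A^*\lambda=\sum_i\lambda_ia_i$, it reads
\begin{equation}\label{S}\tag{S}
\begin{gathered}
\text{whenever $A^*\lambda\ge0$ on $K$ and $\lambda_i\neq0$,}\\
\text{the set $\{A^*\lambda=0\}\cap\{a_i>0\}$ has Lebesgue measure zero.}
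\end{gathered}
\end{equation}
Condition \eqref{S} follows from (C), and it involves no smoothness.

\begin{theorem}[see Theorem~\ref{criterion}]\label{intro1}
Assume \eqref{S} and $y\notin\cone$. Then all optimisers are singular, provided that \textup{(H)} holds, or $d(0,v)=o(v)$ as $v\to0$, or $y$ has no zero entry. If \eqref{S} fails, then so does this conclusion, for the Kullback--Leibler divergence and some $y\notin\cone$.
\end{theorem}

\begin{theorem}[see Theorems~\ref{independence} and~\ref{dirac}]\label{intro2}
The PET functions of any convex polygon, and of any convex polyhedron tiled by convex detectors, are piecewise analytic and locally linearly independent. Hence they satisfy \eqref{S}.

In the plane, suppose also that $K$ is bounded by an analytic curve and that no diagonal of the polygon is the perpendicular bisector of two vertices. Then every optimiser is a finite sum of Dirac masses on each set $\{a_i>0\}$ whose datum $y_i$ it does not fit.
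\end{theorem}

Our main result removes the hypothesis $y\notin\cone$ and rules out the absolutely continuous part.

\begin{theorem}[see Theorem~\ref{main}]\label{intro3}
Consider a scanner in dimension $p\in\{2,3\}$, made of $N$ detectors of size $O(1/N)$ with boundedly many vertices, which surround $K$ at a fixed distance. Let $y$ be Poisson counts from an arbitrary image of mass at most $\exp(cN^{1/(p-1)})$. Let $D$ be a $\beta$-divergence with $1\le\beta\le2$, where for $\beta=1$ we exclude a null set of detector efficiencies.

Then, with probability at least $1-Ce^{-cN}$, either $y=0$ or all optimisers are completely singular. In the planar situation of Theorem~\ref{intro2}, they are then finite sums of Dirac masses.
\end{theorem}

In the continuum model, the night sky therefore covers the whole image, and it persists at very low noise levels.

Theorem~\ref{intro1} is a short refinement of the duality argument of~\cite{PV}; most of the work lies in the other two theorems. Theorem~\ref{intro3} rests on the fact that the probability of hitting one given detector is a harmonic function of the point of emission. This forces the fitted data to satisfy of the order of $N$ linear relations almost exactly, which integer counts rarely do. The passage from pairs of detectors to single detectors was used for planar PET by Carroll and Mair~\cite{CM}, and our probability estimate adapts an argument of Odlyzko~\cite{Odlyzko}.

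Two recent lines of work concern related problems. Maximum likelihood estimators of Gaussian location mixtures have finite support~\cite{AR,Wang1}; there the kernels are analytic and everywhere positive. Kow and Sahoo~\cite{KS} study nonnegative least squares for a full continuum of X-ray data, and find a continuous minimiser when the data are regular enough.

\subsection*{Outline of the paper}
Section~\ref{sec2} fixes the setting. Theorems~\ref{intro1}, \ref{intro2} and~\ref{intro3} are proved in Sections~\ref{sec3}, \ref{sec4} and~\ref{sec5} respectively.

\section{Inverse problem setup}\label{sec2}

\subsection{Operator}
The functions $a_1,\dots,a_m$ are continuous and nonnegative on the compact set $K$. None of them vanishes identically, and $\sum_ia_i>0$ on $K$. Sets of Lebesgue measure zero are called \emph{null}. For $\lambda\in\R^m$ we put
\[
Z_\lambda=\{x\in K: A^*\lambda(x)=0\},\qquad
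U_\lambda=\bigcup_{i:\,\lambda_i\ne0}\{x\in K:a_i(x)>0\}.
\]
Thus \eqref{S} says that $Z_\lambda\cap U_\lambda$ is null whenever $A^*\lambda\ge0$.

\subsection{Divergences}
We keep the standing assumptions of~\cite{PV}. The function $d\colon\R_+^2\to[0,+\infty]$ vanishes exactly on the diagonal. Each $d(u,\cdot)$ is convex, lower semicontinuous and coercive, and is extended by $+\infty$ to negative arguments. The function $D(y,\cdot)$ is finite and continuous at some point of $\cone$. Optimisers then exist, by weak-$*$ compactness.

The $\beta$-divergences are
\[
d_\beta(u,v)=\frac{u^\beta+(\beta-1)v^\beta-\beta uv^{\beta-1}}{\beta(\beta-1)}\quad(1<\beta\le2),
\qquad d_1(u,v)=u\ln\frac uv-u+v,
\]
with $d_1(0,v)=v$. They satisfy the standing assumptions. They also satisfy (H) if $\beta<2$, and $d_\beta(0,v)=o(v)$ if $\beta>1$. The case $\beta=1$ is the Kullback--Leibler divergence, and $\beta=2$ is least squares.

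\subsection{PET operators}
A \emph{scanner} is a convex polytope $P\subset\R^p$, $p\in\{2,3\}$, with non-empty interior, together with \emph{detectors} $F_1,\dots,F_N$. For $p=2$, the detectors are the sides of $P$. For $p=3$, they are convex polygons with disjoint relative interiors whose union is $\partial P$.

For a pair $i=\{j,k\}$ of distinct detectors and $x\in\inte P$, let $g_i(x)$ be the probability that a line through $x$ with uniformly distributed direction meets $F_j$ and $F_k$. Almost every such line crosses $\partial P$ in the relative interiors of two distinct detectors. Hence these \emph{PET functions} are continuous on $\inte P$, and $\sum_ig_i=1$. The pair $i$ is \emph{active} at $x$ if $g_i(x)>0$.

Given a compact set $K\subset\inte P$, we discard the pairs that are active nowhere on $K$. For the remaining $m$ pairs we set
\[
a_i=\eps_ig_i,
\]
with \emph{efficiencies} $\eps_i>0$. The example treated in~\cite{PV} is the regular polygon with $\eps_i=1$.

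\section{Optimisation problem}\label{sec3}

\subsection{Optimality conditions}
A measure $\mu\in\MM_+$ solves \eqref{opt} if and only if there is a \emph{multiplier} $\lambda\in\R^m$ such that
\begin{equation}\label{kkt}
\lambda_i\in\partial d(y_i,\cdot)\big((A\mu)_i\big)\ \text{ for all }i,\qquad A^*\lambda\ge0\ \text{ on }K,\qquad\supp\mu\subset Z_\lambda.
\end{equation}
These conditions are derived in~\cite[\S3.2]{PV}. They are the usual ones~\cite[Theorem~27.4]{Rock} for minimising $D(y,\cdot)$ over the convex cone $\cone$, and their sufficiency uses only the subgradient inequality. Since $y_i$ is the only minimiser of $d(y_i,\cdot)$, any multiplier satisfies
\begin{equation}\label{misfit}
(A\mu)_i\ne y_i\quad\Longrightarrow\quad\lambda_i\ne0.
\end{equation}

Reading \eqref{kkt} backwards produces data with a prescribed optimiser.

\begin{lemma}\label{backwards}
Suppose that $A^*\lambda\ge0$ on $K$, that $\mu\in\MM_+$ is supported in $Z_\lambda$, and that $\lambda_i(A\mu)_i\ne0$ for some $i$. Then $\mu$ is optimal for $d=d_1$ and some $y\in\R_+^m\setminus\cone$.
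\end{lemma}

\begin{proof}
Scale $\lambda$ so that $|\lambda_i|<1$ for all $i$. Put $w=A\mu$ and $y_i=(1-\lambda_i)w_i$. If $w_i>0$, the derivative of $d_1(y_i,\cdot)$ at $w_i$ is $1-y_i/w_i=\lambda_i$. If $w_i=0$, then $y_i=0$ and the subdifferential is $(-\infty,1]$, which contains $\lambda_i$. Thus \eqref{kkt} holds. As $y\ne w$, the optimal value is positive, so $y\notin\cone$.
\end{proof}

\subsection{Singularity criterion}

\begin{theorem}\label{criterion}
Let $y\notin\cone$, and let $\mu^\star$ be an optimiser with multiplier $\lambda$.
\begin{enumerate}
\item[(a)] If \textup{(H)} holds, or $d(0,v)=o(v)$ as $v\to0$, or all $y_i$ are positive, then $\mu^\star(U_\lambda)>0$.
\item[(b)] If \eqref{S} holds, then $\supp\mu^\star\cap U_\lambda$ is null. In each of the three cases of \textup{(a)}, $\mu^\star$ is therefore singular.
\end{enumerate}
Conversely, if \eqref{S} fails, then for $d=d_1$ and some $y\notin\cone$ there is an absolutely continuous optimiser.
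\end{theorem}

\begin{proof}
(a) Put $w=A\mu^\star$ and choose $i_0$ with $w_{i_0}\ne y_{i_0}$. By \eqref{misfit}, $\lambda_{i_0}\ne0$. Suppose that $\mu^\star(U_\lambda)=0$. Then for every $i$ with $\lambda_i\ne0$ we have $w_i=0$, and so $\lambda_i\in\partial d(y_i,\cdot)(0)$. In particular $y_{i_0}>0$, which is impossible under (H).

In the other two cases, take any $i$ with $\lambda_i\ne0$. If $y_i>0$, the inequality $0=d(y_i,y_i)\ge d(y_i,0)+\lambda_iy_i$ gives $\lambda_i\le0$. If $y_i=0$, then $\lambda_iv\le d(0,v)=o(v)$ gives $\lambda_i\le0$ again. Hence $A^*\lambda\le\lambda_{i_0}a_{i_0}$. The right-hand side is negative somewhere, contrary to \eqref{kkt}.

(b) The set in question lies in $Z_\lambda\cap U_\lambda$.

For the converse, take $\lambda$ violating \eqref{S}, and apply Lemma~\ref{backwards} to the restriction of Lebesgue measure to $Z_\lambda$.
\end{proof}

By the next lemma, this theorem contains the main theorem of~\cite{PV}.

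\begin{lemma}\label{CS}
Suppose that $K$ is covered, up to a null set, by finitely many connected open sets $\Omega$. Suppose that on each $\Omega\cap K$ the $a_i$ are restrictions of analytic functions on $\Omega$, of which the non-zero ones are linearly independent. Then \eqref{S} holds.
\end{lemma}

\begin{proof}
If $Z_\lambda\cap\{a_i>0\}\cap\Omega$ is not null, the analytic function $A^*\lambda$ vanishes on all of $\Omega$, whereas $a_i$ does not. Hence $\lambda_i=0$.
\end{proof}

\begin{remark}
As printed in~\cite{PV}, (C) requires the independence of all the $a_j$ whose supports meet a given $\supp a_i$, on every piece which meets $\supp a_i$. This implies the hypothesis of Lemma~\ref{CS}. The discussion of PET in~\cite[\S4.2]{PV} considers only the functions that are active on the piece, as it must, since the others vanish there. We use \emph{local linear independence} in that sense.
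\end{remark}

\section{PET functions lead to singularity}\label{sec4}

\begin{theorem}\label{independence}
For every scanner, $\inte P$ is, up to a null set, a finite union of connected open \emph{cells} with the following property. On each cell, the set of active pairs is constant, and the corresponding functions $g_i$ are analytic and linearly independent. Consequently, every PET operator satisfies \eqref{S}.
\end{theorem}

By analyticity, independence on a cell implies independence on each of its non-empty open subsets. The last assertion follows from Lemma~\ref{CS}.

We write $\varphi_\lambda=\sum_i\lambda_ig_i$ on $\inte P$. The efficiencies only rescale the coordinates of $\lambda$, so in the proofs of this section we take $\eps_i=1$. Then $A^*\lambda=\varphi_\lambda$ on $K$.

\subsection{Polygons}\label{polygons}
Let $z_1,\dots,z_N\in\mathbb C$ be the vertices of $P$, and let $\theta_l(x)$ be a continuous branch of $\arg(z_l-x)$ on $\inte P$. These functions are harmonic. The diagonals divide $\inte P$ into finitely many open cells, open segments and crossing points.

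Let $\Sigma$ be a cell or a segment. For $x\in\Sigma$, the directions $\theta_l(x)\in\R/\pi\mathbb Z$ are distinct, except that $\theta_j$ and $\theta_k$ coincide when $\Sigma\subset[z_j,z_k]$. Their cyclic order does not depend on $x\in\Sigma$. All lines through $x$ whose directions lie between two consecutive ones hit the same pair of detectors, and this pair does not depend on $x$ either. The pairs so obtained are exactly the active ones. The length of each arc of directions is a difference $\theta_{l'}-\theta_l$ plus a fixed multiple of $\pi$. Therefore
\begin{equation}\label{angles}
\varphi_\lambda=c_0+\sum_lc_l\theta_l\qquad\text{on }\Sigma,
\end{equation}
where $\pi c_l$ is the difference between the values of $\lambda$ on the two arcs adjacent to $\theta_l$. On a segment of $[z_j,z_k]$, the functions $\theta_j$ and $\theta_k$ are constant. In that case we absorb them into $c_0$ and sum over $l\ne j,k$.

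A circle with at most one point removed is connected. So if all the $c_l$ in the sum vanish, $\lambda$ takes a single value on the active pairs. Since $\sum_ig_i=1$, this value is that of $\varphi_\lambda$ on $\Sigma$. We record the consequence:
\begin{equation}\label{jumps}
\begin{gathered}
\text{if all $c_l$ in the sum vanish and $\varphi_\lambda$ has a zero in $\Sigma$,}\\
\text{then $\lambda_i=0$ for every pair $i$ active on $\Sigma$.}
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{independence} for $p=2$]
Analyticity follows from \eqref{angles}. If $\varphi_\lambda=0$ on a cell, the holomorphic function $\sum_lc_l\log(z_l-x)$ has constant imaginary part there. Its derivative $\sum_lc_l/(x-z_l)$ then vanishes identically, and so do the residues $c_l$. We conclude by \eqref{jumps}.
\end{proof}

\subsection{Dirac masses}
We call a diagonal a \emph{mirror} if the reflection in its line exchanges two other vertices. A generic polygon has no mirror. In a regular polygon a mirror must pass through the centre, so there is none when $N$ is odd.

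\begin{theorem}\label{dirac}
Let $p=2$, and let $K\subset\inte P$ be the closed region bounded by a real-analytic Jordan curve.
\begin{enumerate}
\item[(a)] If $\mu^\star$ is an optimiser with multiplier $\lambda$, then only finitely many points of $\supp\mu^\star\cap U_\lambda$ lie outside the mirrors. If no mirror meets $\inte K$, the restriction of $\mu^\star$ to $U_\lambda$ is a finite sum of Dirac masses.
\item[(b)] If a mirror meets $\inte K$, then for $d=d_1$ and some $y\notin\cone$ there is an optimiser without atoms.
\end{enumerate}
\end{theorem}

Under the hypotheses of Theorem~\ref{criterion}(a), the sum in (a) is not empty.

\begin{proof}
(a) Let $\Sigma$ be a cell, or a segment not contained in a mirror, and suppose that $\Sigma\cap Z_\lambda$ is infinite. We show that all $c_l$ in the sum \eqref{angles} vanish. By \eqref{jumps}, $\Sigma$ is then disjoint from $U_\lambda$, which proves the first claim.

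Suppose that $\Sigma$ is a cell. The right-hand side of \eqref{angles} is a harmonic function $h$ on all of $\inte P$, and $h\ge0$ on $\Sigma\cap K$. If $h$ has a zero in $\Sigma\cap\inte K$, it vanishes near that point by the minimum principle. Otherwise $h$ has infinitely many zeros on the analytic curve $\partial K$. It then vanishes on $\partial K$, and hence on $K$. In both cases $h\equiv0$, and the $c_l$ vanish as in the previous proof.

Suppose that $\Sigma\subset[z_j,z_k]$, and choose coordinates in which this diagonal is real. The derivative of $\varphi_\lambda$ along $\Sigma$ is the rational function
\[
\frac1{2\mathrm i}\sum_{l\ne j,k}c_l\Big(\frac1{t-z_l}-\frac1{t-\bar z_l}\Big).
\]
By Rolle's theorem it has infinitely many zeros, so it is identically zero. As the diagonal is not a mirror, the points $z_l,\bar z_l$ with $l\ne j,k$ are all distinct. Hence $c_l=0$.

The second claim follows, because a line meets $\partial K$ in finitely many points.

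(b) Let the mirror $\Delta=[z_j,z_k]$ lie on the real axis, with $z_{l'}=\bar z_l$ and $l \neq l'$. Let $\pi\alpha_{uv}(x)\in[0,\pi]$ be the angle subtended by $[z_u,z_v]$ at $x$. For $x\in\inte P$, $\alpha_{uv}(x)$ is the probability that the random line through $x$ separates $z_u$ from $z_v$. This event depends only on the pair of sides that is hit, so $\alpha_{uv}$ is the sum of the corresponding $g_i$. Thus, for $T>0$,
\[
\alpha_{jl}-\alpha_{jl'}+T(1-\alpha_{jk})=\varphi_\lambda,
\]
where $\lambda$ is the same combination of the indicators of these events.

We have $\alpha_{jl'}(x)=\alpha_{jl}(\bar x)$, and $\alpha_{jl}$ is Lipschitz on the union of $K$ and its reflection. Hence $\alpha_{jl}-\alpha_{jl'}=O(|\operatorname{Im}x|)$ on $K$. Moreover, $\pi(1-\alpha_{jk}(x))$ is at least the angle at $z_j$ of the triangle $xz_jz_k$, hence at least $|\operatorname{Im}x|/\operatorname{diam}P$. For large $T$, therefore, $\varphi_\lambda\ge0$ on $K$, with equality on $\Delta\cap K$.

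Rotate the line of $\Delta$ slightly about a point $x\in\Delta\cap\inte K$. The new line separates $z_j$ from $z_k$, and from exactly one of $z_l,z_{l'}$. It thus hits a pair $i$ with $g_i(x)>0$ and $\lambda_i=\pm1$. Lemma~\ref{backwards} now applies to the length measure on $\Delta\cap K$.
\end{proof}

\subsection{Polyhedra}
In dimension three, the arcs of directions become spherical polygons, and we express their areas through their angles.

\begin{proof}[Proof of Theorem~\ref{independence} for $p=3$]
Let $\mathcal E$ be the finite set of lines spanned by the edges of the detectors. For $e=o_e+\R u_e\in\mathcal E$, with $|u_e|=1$, put
\[
n_e(x)=u_e\times(x-o_e),\qquad Q_{ef}=|n_e\times n_f|^2\quad(e\ne f).
\]
The vector $n_e(x)$ is normal to the plane through $x$ and $e$, and $Q_{ef}$ is a non-zero polynomial of degree at most $4$. Remove from $\inte P$ the zeros of all the $Q_{ef}$, and of those determinants $\det(n_e,n_f,n_{f'})$ that are not identically zero. The cells are the connected components of what remains. They are finite in number, because this set is semialgebraic. Fix a cell $\Omega$.

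\emph{Step 1: a formula for $\varphi_\lambda$.}
For $x\in\Omega$, the great circles $\mathcal C_e=\mathbb S^2\cap n_e(x)^\perp$ are distinct. They move continuously with $x$, and the same triples of circles are concurrent for all $x\in\Omega$. Their arrangement therefore has a constant combinatorial type.

A line through $x$ which meets an edge of a detector has its direction on one of these circles. So all directions in a face of the arrangement hit the same pair $i$, and by continuity this pair does not depend on $x\in\Omega$. The pairs so obtained are the active ones. Assign to the face the value $\Lambda=\lambda_i$. Then $\Lambda$ is an even function on $\mathbb S^2$, with mean $\varphi_\lambda(x)$.

Call an antipodal pair $\pm\xi$ of vertices of the arrangement a \emph{node}. If $k$ circles pass through $\xi$, number the $2k$ sectors around $\xi$ in positive cyclic order. Label the lines $e_1,\dots,e_k$ so that sector $s$ lies between $\mathcal C_{e_s}$ and $\mathcal C_{e_{s+1}}$, their indices being taken modulo $k$. Sectors $s$ and $s+k$ have the same angle $\gamma_s(x)$. Let $\Lambda_s$ be the value of $\Lambda$ on sector $s$, and put $\sigma_s=\Lambda_s+\Lambda_{s+k}$.

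A convex spherical polygon with $\ell\ge2$ vertices has area equal to the sum of its angles minus $(\ell-2)\pi$. Summing over the faces gives
\begin{equation}\label{girard}
2\pi\varphi_\lambda(x)=\mathrm{const}+\sum_{\text{nodes}}\ \sum_{s=1}^k\sigma_s\gamma_s(x),\qquad x\in\Omega.
\end{equation}
This proves analyticity. From now on, assume that $\varphi_\lambda=0$ on $\Omega$.

\emph{Step 2: separating the nodes.}
We write $Q_{ef}$ as a square times a squarefree polynomial $q_{ef}$, using the identity $(a\times b)\times(a\times c)=\det(a,b,c)\,a$.
\begin{itemize}
\item If $e$ and $f$ are parallel, $n_e\times n_f$ is an affine function times $u_e$. We take $q_{ef}=1$.
\item If they meet at $v$, then $n_e\times n_f$ is an affine function times $x-v$. We take $q_{ef}=|x-v|^2$.
\item If they are skew, we take $q_{ef}=Q_{ef}$. Its real zero set is $e\cup f$, because no plane contains both lines.
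\end{itemize}
Let us check that $Q_{ef}$ is squarefree in the last case. Suppose that $G^2$ divides it, with $G$ a non-constant real polynomial. Since $e\cup f$ contains no plane, $G$ has degree $2$, and its zero set is exactly $e\cup f$. The complement of this set is connected, so $G$ does not change sign. But a quadratic polynomial of constant sign has a convex zero set, a contradiction.

The real zero sets of these polynomials are $\emptyset$, $\{v\}$ and $e\cup f$ respectively. Different polynomials in the list are therefore not proportional. Being squarefree, they are different modulo squares in the field $\R(x)$ of rational functions. Their square roots are then linearly independent over $\R(x)$, since the Galois group of the extension they generate acts on them by distinct characters.

At a node, the vectors $n_{e_s}\times n_{e_t}$ are proportional for all $x\in\Omega$, hence over $\R(x)$. All pairs of lines at the node thus have the same polynomial $q$, which we call the \emph{type} of the node. A node of skew type involves exactly two lines, which are determined by the type. A node of type $|x-v|^2$ is $\pm(x-v)/|x-v|$. A node of type $1$ involving $e$ is $\pm u_e$. In particular, each line is involved in at most one node of each type.

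With $e=e_s$ and $f=e_{s+1}$, we have $\cot\gamma_s=\pm\,n_e\cdot n_f/\sqrt{Q_{ef}}$. Differentiating shows that $\dd\gamma_s$ is $\sqrt q$ times a rational $1$-form. The differential of \eqref{girard} therefore splits into one identity for each type:
\begin{equation}\label{split}
\sum_{\text{nodes of type }q}\ \sum_{s=1}^k\sigma_s\,\dd\gamma_s=0\qquad\text{on }\Omega.
\end{equation}

\emph{Step 3: at each node, the numbers $\sigma_s$ are all equal.}
For a skew type, \eqref{split} reads $(\sigma_1-\sigma_2)\,\dd\gamma_1=0$. The polynomial $n_e\cdot n_f$ is non-zero, as its quadratic part is $(u_e\cdot u_f)|x|^2-(u_e\cdot x)(u_f\cdot x)$. Since $Q_{ef}$ is squarefree and non-constant, $\cot^2\gamma_1=(n_e\cdot n_f)^2/Q_{ef}$ is not constant. Hence $\sigma_1=\sigma_2$.

For the other types, $\xi(x)$ is either constant or $\pm(x-v)/|x-v|$. It extends analytically to the connected open set $W=\R^3\setminus\bigcup_{e\in\mathcal E}e$, and there it remains orthogonal to the non-zero vectors $n_{e_s}(x)$. Modulo $\pi$, $\gamma_s$ is the oriented angle from $n_{e_s}$ to $n_{e_{s+1}}$ in the plane $\xi^\perp$. This angle is an analytic map $W\to\R/\pi\mathbb Z$, so \eqref{split} extends to $W$.

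Integrate \eqref{split} along a small circle around $e_s$, centred at a point which lies on no other line of $\mathcal E$. Along this circle, $n_{e_s}$ makes one full turn in $\xi^\perp$. The vectors $\xi$ and all the other normals extend continuously across the disc without vanishing. So only the angles $\gamma_{s-1}$ and $\gamma_s$ of the given node have a non-zero increment, and we obtain $2\pi(\sigma_{s-1}-\sigma_s)=0$.

\emph{Step 4: conclusion.}
On each arc of $\mathcal C_e$ between consecutive vertices, let $J$ be the value of $\Lambda$ on the side of $n_e$ minus its value on the other side. At a vertex where $e=e_s$, the values of $J$ on the two adjacent arcs are, up to a common sign,
\[
\Lambda_s-\Lambda_{s-1}\qquad\text{and}\qquad\Lambda_{s+k-1}-\Lambda_{s+k}.
\]
They are equal because $\sigma_s=\sigma_{s-1}$. Thus $J$ is constant along $\mathcal C_e$. The antipodal map preserves $\Lambda$ and exchanges the two sides of $\mathcal C_e$, so $J=-J=0$. It follows that $\Lambda$ is constant on the sphere. Its mean is zero, so $\lambda_i=0$ for every active pair.
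\end{proof}

\begin{remark}
Condition \eqref{S} passes to subfamilies. It therefore also holds for scanners with gaps or open ends, obtained by deleting detectors or pairs of detectors.
\end{remark}

\section{Complete singularity for Poisson data}\label{sec5}

In this section $A$ is a PET operator and $d=d_\beta$ with $1\le\beta\le2$. The $y_i$ are independent Poisson variables with means $(A\mu_0)_i$. The true image $\mu_0\in\MM_+$ is arbitrary, and its mass plays the role of the dose.

By \eqref{misfit} and \eqref{S}, an absolutely continuous part can only live at points where all the active data are fitted exactly. We shall show that such points are unlikely to occur in the support of an optimiser.

\subsection{Leaving out data}
For $M\subset\{1,\dots,m\}$, consider the reduced loss
\[
\ell_M(\mu)=\sum_{i\notin M}d_\beta\big(y_i,(A\mu)_i\big).
\]

\begin{lemma}\label{unique}
There is a null set $\mathcal N\subset(0,\infty)^m$, depending only on the scanner and on $K$, with the following property. Assume that
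\begin{equation}\label{U}\tag{U}
\beta>1,\qquad\text{or}\qquad\beta=1\ \text{ and }\ \eps\notin\mathcal N.
\end{equation}
Then, for every $M$ and every integer vector $y\ge0$, the values $(A\mu)_i$, $i\notin M$, are the same for all minimisers $\mu$ of $\ell_M$ over $\MM_+$.
\end{lemma}

\begin{proof}
For $\beta>1$, this follows from the strict convexity of $d_\beta(u,\cdot)$.

For $\beta=1$, strict convexity fails at zero counts. We use instead the classical device of differentiating the optimal value; see~\cite{Wang2} for a recent use. Up to a term independent of $\mu$, the loss $\ell_M(\mu)$ equals
\[
\sum_{i\notin M}\Big(\eps_i\int g_i\,\dd\mu-y_i\ln\int g_i\,\dd\mu\Big).
\]
The infimum $\Psi(\eps)$ of this expression over $\MM_+$ is finite and concave on $(0,\infty)^m$, hence differentiable almost everywhere. Each minimiser provides a supergradient of $\Psi$, with entries $\int g_i\,\dd\mu$ for $i\notin M$ and $0$ for $i\in M$. At a point of differentiability, the supergradient is unique. Let $\mathcal N$ be the union of the non-differentiability sets over the countably many pairs $(y,M)$.
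\end{proof}

The next estimate is an approximate form of Odlyzko's bound~\cite{Odlyzko} on the probability that a random vector lies in a given subspace.

\begin{proposition}\label{anti}
Assume \eqref{U}. Let $V\subset\mathcal C(K)$ be a subspace of dimension $\kappa$. Suppose that each $a_i$, $i\in M$, lies within uniform distance $\delta$ of $V+\operatorname{span}\{a_j:j\notin M\}$, and that $2(\kappa+1)R\delta<1$. Then the event
\[
E_M=\big\{\text{some optimiser $\mu$ has $\mu(K)\le R$ and $(A\mu)_i=y_i>0$ for all $i\in M$}\big\}
\]
has probability at most $e^{\kappa-|M|}$.
\end{proposition}

\begin{proof}
For $i\in M$, let $v_i\in V$ be such that $a_i-v_i$ is within $\delta$ of $\operatorname{span}\{a_j:j\notin M\}$. Among the bases $(v_b)_{b\in B}$, $B\subset M$, of the span of the $v_i$, choose one of largest determinant in absolute value. Then $|B|\le\kappa$. By Cramer's rule, each $v_i$ is a combination of the $v_b$ with coefficients in $[-1,1]$.

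Suppose that $y,y'\in E_M$ agree outside $M\setminus B$, and let $\mu,\mu'$ be corresponding optimisers. We claim that $y=y'$.

For $u>0$, the function $d_\beta(u,\cdot)$ has derivative zero at $u$. The multipliers of $\mu$ and $\mu'$ therefore vanish on $M$. By \eqref{kkt}, both measures minimise $\ell_M$, which is the same function for $y$ and $y'$. By Lemma~\ref{unique}, the signed measure $\nu=\mu-\mu'$ annihilates $a_j$ for all $j\notin M$. Its total variation is at most $2R$, so
\[
\Big|y_i-y_i'-\int v_i\,\dd\nu\Big|\le2R\delta,\qquad i\in M.
\]
For $b\in B$, this gives $|\int v_b\,\dd\nu|\le2R\delta$. It follows that $|y_i-y_i'|\le2(\kappa+1)R\delta<1$ for all $i\in M$. The counts are integers, so the claim holds.

Now condition on the counts outside $M\setminus B$. At most one value of the remaining counts leads to $E_M$, and all its entries are positive. Whatever its mean, a Poisson variable takes a given value $k\ge1$ with probability at most $k^ke^{-k}/k!\le e^{-1}$. Hence $\mathbb P(E_M)\le e^{-|M\setminus B|}$.
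\end{proof}

\subsection{Main theorem}
Fix $r\in(0,1)$ and $\Gamma>1$. We make the following assumptions on the geometry:
\begin{itemize}
\item[(G)] $P$ contains the unit ball, and $K$ lies in the concentric ball of radius $r$. Each detector has at most $\Gamma$ vertices, and length or area at most $\Gamma/N$. The efficiencies lie in $[1/\Gamma,1]$.
\end{itemize}
For instance, the condition on the detectors holds with $\Gamma=11$ for all regular polygons of inradius $1$.

\begin{theorem}\label{main}
There are constants $c,C>0$, depending only on $r$ and $\Gamma$, with the following property. Assume \textup{(G)}, \eqref{U} and
\[
\mu_0(K)\le\exp\big(cN^{1/(p-1)}\big).
\]
Then, with probability at least $1-Ce^{-cN}$, either $y=0$ or all of the following hold.
\begin{enumerate}
\item[(a)] The data satisfy $y\notin\cone$.
\item[(b)] Every optimiser is non-zero and has null support, hence is completely singular.
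\item[(c)] If $p=2$ and $K$ is as in Theorem~\ref{dirac}, every optimiser is supported on the union of a finite set and the mirrors. If no mirror meets $\inte K$, every optimiser is a finite sum of Dirac masses.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $C$ denotes constants depending only on $r$ and $\Gamma$. By enlarging the constant $C$ of the statement, we may assume that $N$ is large. Put $\tau=(1-r)^2/(2\Gamma)$ and $n=\mu_0(K)$.

\emph{Step 1: single detectors.}
The probability that the random line through $x$ hits $F_j$ is twice the normalised solid angle of $F_j$ seen from $x$. With $\mathbf n_j$ the outer unit normal, it equals
\begin{equation}\label{single}
b_j(x):=\sum_{i\ni j}g_i(x)=\frac2{|\mathbb S^{p-1}|}\int_{F_j}\frac{(z-x)\cdot\mathbf n_j}{|z-x|^p}\,\dd z.
\end{equation}
Hence $b_j$ is harmonic in the open unit ball, with values in $[0,1]$. On $K$, we have $b_j\le\Gamma/(\pi N(1-r)^2)\le1/(4\tau N)$.

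Expand $b_j=\sum_lh_l$ in homogeneous harmonic polynomials~\cite[Chapter~5]{ABR}. By orthogonality, each $h_l$ has $L^2$ norm at most $1$ for the uniform probability on the unit sphere. The space of spherical harmonics of degree $l$ has dimension at most $2l+1$, so $|h_l(x)|\le\sqrt{2l+1}\,|x|^l$.

Let $V$ consist of the restrictions to $K$ of the harmonic polynomials of degree less than $L=\lfloor(\tau N/2)^{1/(p-1)}\rfloor$. Then $\kappa=\dim V\le2L^{p-1}\le\tau N$. On $K$, each $b_j$ lies within distance
\[
\delta=\sum_{l\ge L}\sqrt{2l+1}\,r^l\le Cr^{L/2}\le C\exp\big(-2cN^{1/(p-1)}\big)
\]
of $V$, for a suitable $c\in(0,\tau/2]$ which we now fix.

\emph{Step 2: matchings.}
For $x\in K$, let $I(x)$ be the set of pairs active at $x$. For each set $I$ of this form, fix a maximal family $M_I\subset I$ of pairwise disjoint pairs. Every pair in $I=I(x)$ contains one of the $2|M_I|$ detectors used by $M_I$. Therefore
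\[
1=\sum_{i\in I}g_i(x)\le2|M_I|\max_jb_j(x),
\]
which gives $|M_I|\ge2\tau N$.

Let $i\in M_I$ and $j\in i$. No other pair containing $j$ belongs to $M_I$. By \eqref{single}, the function $a_i-\eps_ib_j$ is, on $K$, a linear combination of the $a_{i'}$ with $i'\notin M_I$. As $\eps_i\le1$, the approximation hypothesis of Proposition~\ref{anti} holds for $M_I$, $V$ and $\delta$.

\emph{Step 3: counting the sets $I(x)$.}
For $i=\{j,k\}$, we have $g_i(x)>0$ if and only if $x\in\inte P$ lies on a segment joining the relative interiors of $F_j$ and $F_k$. By~\cite[Theorem~6.9]{Rock}, the points interior to such segments form the relative interior of $\operatorname{conv}(F_j\cup F_k)$. For a pair that is active somewhere, $\{g_i>0\}$ is thus the interior of a polytope with at most $2\Gamma$ vertices, hence at most $4\Gamma$ facets.

Consequently, $I(x)$ is determined by the position of $x$ relative to at most $2\Gamma N^2$ hyperplanes. An arrangement of $H$ hyperplanes in $\R^p$ has $O(H^p)$ faces in total. There are thus at most $CN^6$ different sets $I(x)$.

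\emph{Step 4: mass of the optimisers.}
Let $\mu^\star$ be optimal and $w=A\mu^\star$. Differentiating $t\mapsto D(y,tw)$ at $t=1$ gives
\[
\sum_iw_i^\beta=\sum_{i:\,w_i>0}y_iw_i^{\beta-1}.
\]
By H\"older's inequality, $\|w\|_\beta\le\|y\|_\beta$. Since $\sum_ia_i\ge1/\Gamma$ and $m\le N^2$, we get $\mu^\star(K)\le\Gamma\|w\|_1\le\Gamma N^2\|y\|_1$.

The total count $\|y\|_1$ is a Poisson variable with mean at most $n$. By the exponential Markov inequality,
\[
\mathbb P(\|y\|_1>2n+N)\le e^{(e-1)n-2n-N}\le e^{-N}.
\]
Outside this event, all optimisers have mass at most $R=\Gamma N^2(2n+N)$.

\emph{Step 5: conclusion.}
By the bound on $n$, we have
\[
2(\kappa+1)R\delta\le CN^4\exp\big(-cN^{1/(p-1)}\big)<1
\]
for large $N$. Proposition~\ref{anti} then gives $\mathbb P(E_{M_I})\le e^{-\tau N}$ for each $I$. Except with probability $e^{-N}+CN^6e^{-\tau N}\le Ce^{-cN}$, all optimisers therefore have mass at most $R$ and none of the events $E_{M_I}$ occurs. Assume this from now on.

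Let $\mu^\star$ be an optimiser with multiplier $\lambda$, and let $x\in\supp\mu^\star$. By continuity of the $a_i$, we have $(A\mu^\star)_i>0$ for all $i\in I(x)$. As $E_{M_{I(x)}}$ does not occur, some $i\in I(x)$ has $(A\mu^\star)_i\ne y_i$. By \eqref{misfit}, $x\in U_\lambda$. We have shown that
\[
\supp\mu^\star\subset Z_\lambda\cap U_\lambda.
\]
This set is null by Theorem~\ref{independence}, and (c) follows from Theorem~\ref{dirac}(a).

Finally, let $y\ne0$. Then $\mu^\star\ne0$: this is clear if $y\in\cone$, and otherwise it follows from Theorem~\ref{criterion}(a). This proves (b). Taking any $x\in\supp\mu^\star$ in the argument above, we find $A\mu^\star\ne y$, which proves (a).
\end{proof}

\begin{remark}
For $\beta=1$ and $\eps\in\mathcal N$ we obtain less, and the constant vector $\eps$ may belong to $\mathcal N$. Statement (a) does not involve the divergence, so by the case $\beta=2$ it holds for all efficiencies allowed by (G). With the same probability, either $y=0$ or all optimisers are singular; in the planar case of (c) without mirrors, they then contain Dirac masses. Moreover, by strict convexity, the conclusion of Lemma~\ref{unique} holds for every $\eps$ when all counts are positive. So the whole theorem remains true if the alternative ``$y=0$'' is replaced by ``some count is zero''. We do not know whether \eqref{U} can be dropped altogether.
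\end{remark}

\begin{remark}
Some bound on the dose is necessary. Fix the scanner, and let $K$ be the closure of an open set. By Theorem~\ref{independence}, the $a_i$ are linearly independent on $K$. The image of Lebesgue measure under $A$ is therefore interior to the image of the set of positive continuous densities. If $\mu_0=t\,\dd x$, the law of large numbers shows that such a density fits $y$ exactly, with probability tending to $1$ as $t\to\infty$. We do not claim that the exponent $1/(p-1)$ is optimal.
\end{remark}

\end{document}
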